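# Gradient Norm Clipping without Cases: A Short Proof under Non-Euclidean $(L_0,L_1)$-Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work gives a short proof of the stochastic convergence theorem of Pethick et al. (2025) for generalized gradient norm clipping. Their argument treats clipped and unclipped iterations separately. We instead split the norm of the search direction into the part that clipping keeps and the part that it removes. A complementarity identity between the two parts gives one descent inequality, valid at every iteration and linear in the estimation error. We recover their bound with smaller constants, and their $O(n^{-1/4})$ rate with the same algorithm and parameters but without the additional $L$-smoothness assumption. The identity also covers the deterministic method and both variants of the clipped Frank–Wolfe short step.

## 1 Introduction

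Pethick et al. (2025) recently extended gradient norm clipping to arbitrary norms. Their method, GGNC, takes a normalized step when the gradient estimate is large and a steepest descent step when it is small. Their main theorem (Thm. 4.9) bounds the expected gradient norm under $(L_0,L_1)$-smoothness in terms of the estimation error. With momentum, it gives an $O(n^{-1/4})$ rate if the objective is also $L$-smooth.

Their proof follows the two regimes of the method. It derives a descent inequality for each, sums over the random set of clipped iterations and over its complement, and recombines the sums. In the unclipped regime it passes to the squared gradient norm, which brings in the squared estimation error. That error is controlled by a second-moment recursion, where the extra smoothness assumption enters. This suggests a question:

> *Can clipping be analyzed without asking at which iterations it is active?*

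We show that it can. The clipped norm is the only quantity that needs to be squared in the descent inequality, and the gradient norm and the error then enter linearly. Our contributions are as follows.

1. We prove one inequality for GGNC that holds at every iteration and for any search direction (Lemma 4.2).
2. Averaging it gives the bound of Pethick et al. (2025, Thm. 4.9). The standard first-moment estimate for momentum then gives the rate, for every horizon and without $L$-smoothness (Theorem 4.6).
3. The same argument handles the deterministic and constrained settings (Theorems 4.3 and 4.8), where we also correct the leading constants.

The full proof of the main theorem consists of Lemma 4.2, Lemma A.1 and two substitutions. It uses no result from the literature.

**Table 1:** Analyses of clipped momentum in the stochastic nonconvex setting.

| Norm | Noise | Smoothness for the rate | Treatment of clipping | Treatment of momentum | Reference |
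|---|---|---|---|---|---|
| Euclidean | Bounded a.s. | $(L_0,L_1)$ | Partition of iterations | Lyapunov function | Zhang et al. (2020) |
| Any | Bounded variance | $(L_0,L_1)$ and $L$ | Partition of iterations | Second-moment recursion | Pethick et al. (2025) |
| Any | Bounded variance | $(L_0,L_1)$ | Identity (1) | First moment | **This paper** |

## 2 Preliminaries

Let $\mathcal X=\mathbb R^m$ carry a norm $\|\cdot\|$ with unit ball $\mathcal D$ and dual norm $\|\cdot\|_*$, and put $\zeta:=\max_{x\ne0}\|x\|_*/\|x\|_2$. The objective $f:\mathcal X\to\mathbb R$ is continuously differentiable and bounded below on the feasible set. We fix a measurable linear minimization oracle
$$
\operatorname{lmo}(d)\in\operatorname*{arg\,min}_{x\in\mathcal D}\langle d,x\rangle ,
$$
so that $\langle d,\operatorname{lmo}(d)\rangle=-\|d\|_*$.

**Observation I.** Clipping a number $s\ge0$ at level $\rho>0$ keeps $\eta:=\min\{\rho,s\}$ and removes the excess $c:=s-\eta\ge0$. The excess can be positive only when $\eta=\rho$. Hence
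$$
s=\eta+c\qquad\text{and}\qquad \eta c=\rho c. \tag{1}
$$
In front of $c$, the data-dependent factor $\eta$ can therefore be replaced by the constant $\rho$ at no loss.

**Observation II.** For random variables $u_1,\dots,u_n$, write
$$
\mathsf M[u]:=\frac1n\sum_{k=1}^n\mathbb E[u_k].
$$
This is the expectation at an independent, uniformly random index. Jensen's inequality thus applies to the index and the noise at once:
$$
\mathsf M[u]\le\sqrt{\mathsf M[u^2]}. \tag{2}
$$
To control $\mathsf M[\eta+c]$, it suffices to control $\mathsf M[\eta^2]$ and $\mathsf M[c]$.

## 3 Method

We study the algorithms of Pethick et al. (2025) without modification.

> **Algorithm 1 (GGNC).** Take $x^1\in\mathcal X$, $d^0=0$, $\gamma,\rho>0$ and $\alpha_k\in(0,1]$. For $k=1,\dots,n$, draw an independent sample $\xi_k$ and set
> $$
> \begin{aligned}
> d^k&=(1-\alpha_k)d^{k-1}+\alpha_k\nabla f(x^k,\xi_k),\\
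> v^k&=-\operatorname{lmo}(d^k),\qquad \eta_k=\min\{\rho,\|d^k\|_*\},\\
> x^{k+1}&=x^k-\gamma\eta_kv^k.
> \end{aligned}
> $$
> Output $\bar x^n$, drawn uniformly from $x^1,\dots,x^n$.

Let $\lambda^k:=d^k-\nabla f(x^k)$. The gradient norm, the error and the excess are
$$
g_k:=\|\nabla f(x^k)\|_*,\qquad e_k:=\|\lambda^k\|_*,\qquad c_k:=\|d^k\|_*-\eta_k .
$$
In particular, $\mathbb E\|\nabla f(\bar x^n)\|_*=\mathsf M[g]$. Since $\langle d^k,v^k\rangle=\|d^k\|_*=\eta_k+c_k$ and $\|v^k\|\le1$,
$$
\langle\nabla f(x^k),v^k\rangle\ge\eta_k+c_k-e_k
\qquad\text{and}\qquad
g_k\le\eta_k+c_k+e_k. \tag{3}
$$

**Constrained problems.** On the ball $\beta\mathcal D$, the counterpart of GGNC is a clipped short step.

> **Algorithm 2 (S³CG).** Run Algorithm 1 from $x^1\in\beta\mathcal D$, with its second line replaced by
> $$
> v^k=x^k-\beta\operatorname{lmo}(d^k),\qquad \eta_k=\min\{\rho,\langle d^k,v^k\rangle/w_k\}.
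> $$
> Here $w_k=\|v^k\|^2$ (Variant 1) or $w_k=4\beta^2$ (Variant 2), and $0/0:=0$.

Stationarity is then measured by $\operatorname{gap}(x):=\max_{u\in\beta\mathcal D}\langle\nabla f(x),x-u\rangle$.

## 4 Analysis

Write $\Delta:=f(x^1)-\inf f$, where the infimum is over $\mathcal X$ for Algorithm 1 and over $\beta\mathcal D$ for Algorithm 2. All proofs are in Appendix A.

**Assumption 4.1.** There are $L_0,L_1\ge0$ such that, whenever $L_1\|x-y\|\le1$,
$$
\|\nabla f(x)-\nabla f(y)\|_*\le(L_0+L_1\|\nabla f(x)\|_*)\|x-y\|.
$$

The following lemma contains everything we need about clipping. It holds pathwise.

**Lemma 4.2.** *Let Assumption 4.1 hold. Put $a:=\gamma L_0$ and $b:=\gamma\rho L_1$, and suppose $b\le1$. For any direction $d^k$, the GGNC step satisfies*
$$
(2-a-b)\,\eta_k^2+(2-b)\,\rho c_k\le\frac2\gamma\big(f(x^k)-f(x^{k+1})\big)+(2+b)\,\rho e_k .
$$

### 4.1 Deterministic case

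With exact gradients the error vanishes, and the lemma gives descent.

**Theorem 4.3.** *Let Assumption 4.1 hold, and run GGNC with $d^k=\nabla f(x^k)$ and $\gamma(L_0+\rho L_1)\le1$. Then $f(x^k)$ is nonincreasing and*
$$
\frac1n\sum_{k=1}^n\|\nabla f(x^k)\|_*\le\sqrt{\frac{2\Delta}{\gamma n}}+\frac{2\Delta}{\gamma\rho n}.
$$
*For $L_0,L_1>0$, the choice $\rho=L_0/L_1$, $\gamma=1/(2L_0)$ gives the bound $2\sqrt{L_0\Delta/n}+4L_1\Delta/n$.*

*Remark 4.4.* Pethick et al. (2025, Thm. 4.3) state the first term as $\sqrt{\Delta/(\gamma n)}$, but the factor $\sqrt2$ is necessary. Take $f(x)=x^2$, $(L_0,L_1)=(2,0)$, $x^1=1$, $\gamma=1/2$ and $n=1$. The gradient norm and our first term both equal $2$, and the second term vanishes as $\rho\to\infty$. With $L_1=1/4$, this function also violates their special case $\gamma=1/L_0$, $\rho=L_0/L_1$, whose bound is $\sqrt2+1/2<2$.

### 4.2 Stochastic case

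**Assumption 4.5.** For every $x\in\mathcal X$,
$$
\mathbb E_\xi[\nabla f(x,\xi)]=\nabla f(x)\qquad\text{and}\qquad\mathbb E_\xi\|\nabla f(x,\xi)-\nabla f(x)\|_2^2\le\sigma^2 .
$$

We now state the main theorem.

**Theorem 4.6.** *Let Assumptions 4.1 and 4.5 hold, and run Algorithm 1 for $n\ge1$ iterations.*

*(i) If $\gamma L_0\le1$ and $\gamma\rho L_1\le1/2$, then*
$$
\mathbb E\|\nabla f(\bar x^n)\|_*\le2\sqrt{\frac{\Delta}{\gamma n}}+\frac{4\Delta}{3\gamma\rho n}+\sqrt{5\rho\,\mathsf M[e]}+\frac83\,\mathsf M[e]. \tag{4}
$$
*In particular,*
$$
\mathbb E\|\nabla f(\bar x^n)\|_*\le4\sqrt{\frac{\Delta}{\gamma n}}+\frac{8\Delta}{\gamma\rho n}+4\sqrt{\epsilon_n}+\frac{8\epsilon_n}{\rho}, \tag{5}
$$
*where*
$$
\epsilon_n:=\frac1n\sum_{k=1}^n\Big(\tfrac74\rho\zeta\sqrt{\mathbb E\|\lambda^k\|_2^2}+\tfrac14\zeta\,\mathbb E\|\lambda^k\|_2^2\Big).
$$

*(ii) If $L_0,L_1>0$ and $\alpha_k=\frac1{\sqrt n}$, $\gamma=\frac1{\sqrt n\,L_0}$, $\rho=\frac{L_0}{2n^{1/4}L_1}$, then*
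$$
\mathbb E\|\nabla f(\bar x^n)\|_*\le20\left(\frac{\sqrt{L_0\Delta}+L_1\Delta+L_0/L_1+\zeta\sigma}{n^{1/4}}+\frac{\|\nabla f(x^1)\|_*}{\sqrt n}\right)=O(n^{-1/4}). \tag{6}
$$

*Remark 4.7.* Inequality (5) is the first claim of Pethick et al. (2025, Thm. 4.9). Their statement writes $\epsilon_n$ in $O(\cdot)$ notation, and we use the explicit value from their proof. Part (ii) is their second claim, with the same parameters and without their hypothesis that $f$ is $L$-smooth.

The initial gradient in (6) adds no new dependence, because Theorem 4.3 with $n=1$ bounds it by $2\sqrt{L_0\Delta}+4L_1\Delta$.

For the constrained method, we assume $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$ on $\beta\mathcal D$. Subdividing the segment from $x$ to $y$ shows that Assumption 4.1 implies this with $L=L_0+L_1\max_{\beta\mathcal D}\|\nabla f\|_*$.

**Theorem 4.8.** *Let $f$ be $L$-smooth on $\beta\mathcal D$ with $L>0$, and let Assumption 4.5 hold. Run either variant of Algorithm 2 with $\gamma L\le1$ and $\gamma\rho\le1$. Then*
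$$
\mathbb E[\operatorname{gap}(\bar x^n)]\le2\beta\sqrt{\frac{2\Delta}{\gamma n}}+\frac{\Delta}{\gamma\rho n}+4\sqrt{\beta^3\rho\,\mathsf M[e]}+4\beta\,\mathsf M[e]. \tag{7}
$$
*For $\alpha_k=n^{-1/2}$, $\gamma=1/(L\sqrt n)$ and $\rho=n^{-1/4}$, the right-hand side is $O(n^{-1/4})$.*

*Remark 4.9.* Exact gradients correspond to $\mathsf M[e]=0$, so (7) gives the rates of both Thms. 4.7 and 4.11 of Pethick et al. (2025). Those statements have $2\beta$ and $4$, respectively, in place of our leading coefficient $2\sqrt2\,\beta$. Neither is valid in general. Take $f(x)=(x-\beta+1)^2$ with $\beta\ge1$, $x^1=\beta$, $\gamma=1/2$, $\rho=n=1$ and an exact gradient. The gap and our first term both equal $4\beta$, while the remaining terms stay bounded as $\beta\to\infty$.

## 5 Related work

**Clipping and $(L_0,L_1)$-smoothness.** The smoothness condition is due to Zhang et al. (2019), and its first-order form to Zhang et al. (2020). The latter work analyzes Euclidean momentum clipping under almost surely bounded noise. It uses a threshold proportional to $\sigma$, a regime for which we claim no rate. Koloskova et al. (2023) study clipping without momentum, including its stochastic bias.

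The closest work is Pethick et al. (2025), to whom the algorithms, the parameter choices and the bound (5) are due. We know of no other proof of their theorem.

**Huber function.** Identity (1) is complementary slackness for maximizing $s\eta-\eta^2/2$ over $\eta\le\rho$. The optimal value $\eta^2/2+\rho c$ is the function of Huber (1964). Deterministic clipping has also been treated in a unified way through comparison with smooth stepsize rules (Vankov et al., 2025) and through conjugate functions (Oikonomidis et al., 2025). Our contribution is to keep $\eta$ and $c$ as separate terms in the stochastic descent inequality.

**Momentum.** Lemma A.1 is the unrolling argument of Cutkosky and Mehta (2020); see Kovalev (2025) for general norms. Absorbing the $L_1$-dependent drift into the left-hand side is familiar from normalized methods (Zhang et al., 2020; Hübler et al., 2024). Non-Euclidean guarantees for such methods appear in Riabinin et al. (2025) and Hübler et al. (2026). Their stochastic step lengths are fixed in advance, whereas that of GGNC depends on the sample.

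Pethick et al. (2025) instead adapt the recursion of Mokhtari et al. (2020) and unroll it from zero initial error. With $d^0=0$, however, $\mathbb E\lambda^1=-(1-\alpha_1)\nabla f(x^1)$, so the error need not be small uniformly in $k$. Lemma A.1 keeps this bias and bounds only the average error.

**Short step.** The short step goes back to Frank and Wolfe (1956). Lacoste-Julien (2016) proved its deterministic nonconvex rate.

## 6 Conclusion

The convergence theorem for GGNC follows from the identity $\eta c=\rho c$, one telescoping sum and a first-moment bound for momentum. Since the error enters linearly, $(L_0,L_1)$-smoothness alone suffices for the rate.

The proof of (4) does not use how $d^k$ is built. It therefore applies to any other estimator whose average error in the dual norm can be bounded.

## Appendix A. Proofs for Section 4 (Analysis)

**Proof of Lemma 4.2.** The step has length at most $\gamma\eta_k$, and $L_1\gamma\eta_k\le b\le1$. Integrating Assumption 4.1 along it gives
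$$
f(x^{k+1})\le f(x^k)-\gamma\eta_k\langle\nabla f(x^k),v^k\rangle+\tfrac12(L_0+L_1g_k)\gamma^2\eta_k^2 .
$$
By (3) and $L_1\gamma\eta_k\le b$,
$$
\begin{aligned}
\frac2\gamma\big(f(x^k)-f(x^{k+1})\big)
&\ge2\eta_k(\eta_k+c_k-e_k)-a\eta_k^2-b\eta_k(\eta_k+c_k+e_k)\\
&=(2-a-b)\eta_k^2+(2-b)\eta_kc_k-(2+b)\eta_ke_k .
\end{aligned}
$$
Finally, $\eta_kc_k=\rho c_k$ by (1), and $\eta_ke_k\le\rho e_k$. ∎

### A.1 Deterministic case

**Proof of Theorem 4.3.** Here $e_k=0$ and $a+b\le1$, so Lemma 4.2 gives
$$
0\le\eta_k^2+\rho c_k\le\frac2\gamma\big(f(x^k)-f(x^{k+1})\big).
$$
Thus $f(x^k)$ is nonincreasing, and $\mathsf M[\eta^2]+\rho\,\mathsf M[c]\le2\Delta/(\gamma n)$. The claim follows from $\mathsf M[g]\le\sqrt{\mathsf M[\eta^2]}+\mathsf M[c]$. ∎

### A.2 Stochastic case

The iterates of Algorithm 1 stay within distance $n\gamma\rho$ of $x^1$, and those of Algorithm 2 stay in $\beta\mathcal D$ (see A.2.2). Hence $f(x^k)$ and $g_k$ are bounded for fixed $n$. Together with Assumption 4.5, this makes every expectation below finite.

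#### A.2.1 Convergence analysis of GGNC

**Lemma A.1.** *Let Assumption 4.5 hold and let $\alpha_k=\alpha$. Put $\delta^1:=\nabla f(x^1)$ and $\delta^k:=\nabla f(x^k)-\nabla f(x^{k-1})$ for $k\ge2$. For either algorithm,*
$$
\mathsf M[e]\le\zeta\sigma\sqrt\alpha+\frac{1-\alpha}{\alpha}\,\mathsf M\big[\|\delta\|_*\big].
$$

**Proof.** Let $\omega^k:=\nabla f(x^k,\xi_k)-\nabla f(x^k)$ and $\lambda^0:=0$. The momentum update reads $\lambda^k=(1-\alpha)(\lambda^{k-1}-\delta^k)+\alpha\omega^k$ for all $k\ge1$, with $\delta^1$ carrying the initial bias. Hence
$$
\lambda^k=\alpha\sum_{j=1}^k(1-\alpha)^{k-j}\omega^j-\sum_{j=1}^k(1-\alpha)^{k-j+1}\delta^j .
$$
The $\omega^j$ are martingale differences, so the first term has Euclidean second moment at most $\alpha^2\sigma^2\sum_{i\ge0}(1-\alpha)^{2i}\le\alpha\sigma^2$. Its expected dual norm is thus at most $\zeta\sigma\sqrt\alpha$.

For the second term, apply the triangle inequality and sum over $k$. Each $\|\delta^j\|_*$ receives total weight at most $\sum_{i\ge1}(1-\alpha)^i=(1-\alpha)/\alpha$. ∎

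**Proof of Theorem 4.6.** (i) Since $a\le1$ and $b\le1/2$, averaging Lemma 4.2 and telescoping gives
$$
\mathsf M[\eta^2]+3\rho\,\mathsf M[c]\le A:=\frac{4\Delta}{\gamma n}+5\rho\,\mathsf M[e].
$$
Both terms on the left are nonnegative. By (3) and (2),
$$
\mathsf M[g]\le\mathsf M[\eta]+\mathsf M[c]+\mathsf M[e]\le\sqrt A+\frac{A}{3\rho}+\mathsf M[e].
$$
Subadditivity of the square root yields (4). Since $\mathbb E[e_k]\le\zeta\sqrt{\mathbb E\|\lambda^k\|_2^2}$, we have $\rho\,\mathsf M[e]\le\epsilon_n$, and (5) follows.

(ii) Put $\theta:=n^{-1/4}\le1$. Then $\alpha=\gamma L_0=\theta^2$ and $\gamma\rho L_1=\theta^3/2$, so (i) applies. Assumption 4.1 gives $\|\delta^k\|_*\le\gamma\rho(L_0+L_1g_{k-1})$ for $k\ge2$. By Lemma A.1,
$$
\mathsf M[e]\le\zeta\sigma\theta+g_1\theta^2+\rho+\tfrac12\theta(1-\theta^2)\,\mathsf M[g].
$$
On $[0,1]$, the last coefficient is at most $1/\sqrt{27}<1/5$. Since $\sqrt{5\rho\,\mathsf M[e]}\le\rho+\frac54\mathsf M[e]$, the last two terms of (4) sum to at most $\rho+4\mathsf M[e]$. Therefore
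$$
\mathsf M[g]\le\Big(2\sqrt{L_0\Delta}+\tfrac83L_1\Delta+4\zeta\sigma\Big)\theta+4g_1\theta^2+5\rho+\tfrac45\,\mathsf M[g].
$$
Subtract the last term, multiply by $5$ and insert $\rho=\theta L_0/(2L_1)$ to obtain (6). ∎

#### A.2.2 Convergence analysis of S³CG

**Proof of Theorem 4.8.** If $x^k\in\beta\mathcal D$, then
$$
\langle d^k,v^k\rangle=\max_{u\in\beta\mathcal D}\langle d^k,x^k-u\rangle\ge0. \tag{8}
$$
Thus $0\le\gamma\eta_k\le\gamma\rho\le1$, and $x^{k+1}\in\beta\mathcal D$ by convexity. All iterates are therefore feasible, and both variants satisfy $\|v^k\|^2\le w_k\le4\beta^2$.

Define the excess as $c_k:=\langle d^k,v^k\rangle-w_k\eta_k\ge0$. It is positive only when $\eta_k=\rho$, so again $\eta_kc_k=\rho c_k$. Smoothness and $\gamma L\le1$ give
$$
\frac{f(x^k)-f(x^{k+1})}{\gamma}\ge\eta_k(w_k\eta_k+c_k-2\beta e_k)-\tfrac12w_k\eta_k^2\ge\tfrac12w_k\eta_k^2+\rho c_k-2\beta\rho e_k .
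$$
Averaging yields
$$
\tfrac12\mathsf M[w\eta^2]+\rho\,\mathsf M[c]\le B:=\frac{\Delta}{\gamma n}+2\beta\rho\,\mathsf M[e].
$$
By (8), $\operatorname{gap}(x^k)\le w_k\eta_k+c_k+2\beta e_k$. Using $w_k\eta_k\le2\beta\sqrt{w_k}\,\eta_k$ and (2), we get
$$
\mathbb E[\operatorname{gap}(\bar x^n)]\le2\beta\sqrt{2B}+\frac B\rho+2\beta\,\mathsf M[e],
$$
which implies (7).

For the rate, put $\theta:=n^{-1/4}$. Then $\rho=\theta$, $\Delta/(\gamma n)=L\Delta\theta^2$, and $\|\delta^k\|_*\le2\beta L\gamma\rho=2\beta\theta^3$ for $k\ge2$. Lemma A.1 gives $\mathsf M[e]\le(\zeta\sigma+2\beta)\theta+g_1\theta^2$, so every term of (7) is $O(\theta)$. ∎
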